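# The Exact Cost of Skewness for Multiple Testing with Null-Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservatively-estimated optimal (CEO) multiple testing (Signorovitch 2007) lets the threshold for each F-test depend on a null-sufficient statistic that contains the estimated nuisance coefficients. We determine how far this can be carried when the errors are not normal and the number $d$ of nuisance coefficients grows with the number $n$ of arrays. The errors are independent draws from a smooth sub-Gaussian law, such as any finite normal mixture. The design has an intercept, a fixed number of tested coefficients and small leverages.

Consider all rejection regions with probability at least $\delta\to0$ and nominal false discovery rate (FDR) at most $\alpha$. Under explicit growth conditions on $\log(1/\delta)$, their largest true FDR is $\min(1,\alpha\delta^{-\rho})+o(1)$, where $\rho$ is an explicit function of the design and the error skewness $\kappa$. In two standard two-sample designs, $\rho\sim|\kappa|\sqrt{d/(2n)}$ and $\rho\sim|\kappa|d/(\sqrt2\,n)$. CEO tests can therefore make many discoveries, all false, in a range where tests based on the same p-values alone remain valid. The main tool is a normal approximation, with vanishing relative error, for the tested coefficients given all the nuisance estimates.

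## 1 Introduction

Large-scale testing for differential expression often gains power by combining each gene's p-value $P$ with a second statistic $S$. Signorovitch (2007) proposed taking $S$ to be sufficient under the null hypothesis in a normal linear model, so that a null p-value is uniform given $S$. He also observed that the possible gain grows with the number of nuisance coefficients whose estimates are placed in $S$.

Expression measurements are not exactly normal. For p-values used alone the consequences are well understood: normal-theory calibration of $m$ t-tests on $n$ arrays is adequate when $\log m=o(n^{1/3})$, and can fail beyond that range (Fan *et al.* 2007, Liu and Shao 2014). These results do not describe a p-value conditional on a high-dimensional statistic computed from the same data.

To see what can go wrong, consider comparing two tissues while fitting covariates separately in each. Skewness correlates a sample mean with a sum of squares. The t-statistic therefore has a small correlation $\rho$ with the difference between the sums of squares explained by the covariates in the two tissues, and this difference is a function of $S$. Now reject the genes for which both quantities exceed $\sqrt L$ standard deviations. A bivariate normal calculation suggests that the nominal null probability of this region is roughly $\delta=e^{-L}$, and that its true probability is larger by the factor $e^{\rho L}=\delta^{-\rho}$.

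This paper proves that $\delta^{-\rho}$ is the exact worst case over all rejection regions, under the conditions on the errors and the design given in Section 2. Section 3 describes the conditional null distribution. Section 4 gives the worst-case FDR, and shows that recalibrating the threshold as a function of the nuisance estimates cannot avoid the loss. Section 5 treats the CEO procedure itself, and Section 6 evaluates $\rho$ for two-sample designs. Earlier work is discussed in Section 7 and limitations in Section 8. Proofs are in the Appendix.

## 2 The Probabilistic Setting

Each gene yields an independent copy of
$$Y=Z\eta+X\mu+\sigma\varepsilon\in\mathbb R^n .$$
The $d$ columns of $Z$ and the $k$ columns of $X$ are jointly orthonormal, $k$ is fixed, and the column space of $Z$ contains the constant vector. The parameter $\Theta=(\eta,\mu,\sigma)$ has an arbitrary distribution $G$ and is independent of $\varepsilon$. The null hypothesis, $H=0$, is that $\mu=0$. The errors $\varepsilon_j$ are independent, with a common fixed law having mean 0, variance 1 and third moment $\kappa$.

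Put $\Pi_0=ZZ'$, $\Pi=ZZ'+XX'$ and $\nu=n-d-k$. As in Section 7 of Signorovitch (2007), $P$ is the p-value of the F-test on $k$ and $\nu$ degrees of freedom, and
$$S=(s_0,\widehat\eta,\phi),\qquad s_0^2=\frac{|(I-\Pi_0)Y|^2}{n-d},\qquad \widehat\eta=Z'Y,\qquad \phi=\frac{X'Y}{|X'Y|}.$$
A rejection region $\Gamma$ is any measurable set of values of $(S,P)$. Its false discovery rate is $FDR(\Gamma)=\mathcal P\{H=0\mid (S,P)\in\Gamma\}$. Let $v_\Gamma(s)$ be the Lebesgue measure of $\{p:(s,p)\in\Gamma\}$. The *nominal* FDR based on a function $\pi$ is
$$FDR(\Gamma,\pi)=E\{v_\Gamma(S)\pi(S)\}/\mathcal P(\Gamma).$$
With normal errors this equals $FDR(\Gamma)$ when $\pi$ is $\pi_0(s)=\mathcal P(H=0\mid S=s)$. CEO testing uses upper bounds on $\pi_0$, the most conservative being $\pi\equiv1$.

**Condition 1.** *We have $\varepsilon_j=aN_j+W_j$, where $a>0$, $N_j$ is standard normal and $W_j$ is independent of $N_j$. The variable $W_j$ has a density $f$ that is positive on an interval and zero elsewhere, and its Stein kernel $\tau(t)=f(t)^{-1}\int_t^\infty uf(u)\,du$ is bounded on that interval.*

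This holds for every finite mixture of nondegenerate normal laws, and for the sum of a nondegenerate normal and any independent bounded variable. To check it, take $a$ small and use Mills' inequality in each tail. The condition makes the errors sub-Gaussian, because $EW_j^{2r}\le(2r-1)\|\tau\|_\infty EW_j^{2r-2}$.

Let $X_j\in\mathbb R^k$ be the $j$th row of $X$, and let $x$ range over the unit vectors in the column space of $X$. The design enters through
$$h=\max_j\Pi_{jj},\qquad w=\max_j|X_j|,\qquad D_r^2=\max_x\sum_{j,l}x_jx_l(\Pi_0)_{jl}^{\,r}\quad(r=2,3),$$
and the exponent is
$$\rho=|\kappa|D_2/\sqrt2 .$$
Bounding row sums gives $D_2\le h^{1/2}$ and $D_3\le h$. Limits are taken as $n\to\infty$, with the design and $\delta$ depending on $n$.

**Condition 2.** *We have $L=\log(1/\delta)\to\infty$, and*
$$L^{3/2}w\to0,\qquad Lh=O(1),\qquad LD_3\to0,\qquad L\rho\to c\in[0,\infty).$$

For a balanced contrast $w=n^{-1/2}$, and the first requirement is the classical $L=o(n^{1/3})$. The second and third hold whenever $Lh\to0$. The last says that $\delta^{-\rho}\to e^c$.

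## 3 The Conditional Null Distribution

For each null parameter, $(S,P)$ is a function of
$$U=Z'\varepsilon,\qquad R_0=|(I-\Pi_0)\varepsilon|^2,\qquad V=X'\varepsilon .$$
Indeed $\widehat\eta=\eta+\sigma U$, $(n-d)s_0^2=\sigma^2R_0$, $\phi=V/|V|$, and $P$ is a decreasing function of $|V|^2/R_0$. Define
$$b(u)=\frac\kappa2\sum_{j=1}^n\{(Zu)_j^2-(\Pi_0)_{jj}\}X_j\in\mathbb R^k .$$
Let $\mathcal Q_b$ be the law under which $(U,R_0)$ has its true distribution and, given $(U,R_0)$, the vector $V$ is $N(b(U),I_k)$.

**Theorem 1.** *Under Conditions 1 and 2, uniformly over all Borel sets $B$,*
$$\big|\mathcal P\{(U,R_0,V)\in B\}-\mathcal Q_b(B)\big|\le o(1)\,\mathcal Q_b(B)+\delta^2 .$$

At this accuracy, the only effect of non-normality on the conditional law of $V$ is a shift that is quadratic in the nuisance estimation error. No normal approximation to the law of $U$ is used, which is why $d$ can be nearly as large as $n$.

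Some smoothness of the errors is necessary. If they take two values and the column space of $Z$ contains a vector with distinct subset sums, then $U$ determines $V$.

## 4 The False Discovery Rate of Conservative Rejection Regions

For $0<\alpha<1$ define
$$\overline{FDR}_n(\alpha,\delta)=\sup\{FDR(\Gamma):\ \mathcal P(\Gamma)\ge\delta,\ FDR(\Gamma,\pi_0)\le\alpha\},$$
where the supremum is over both $G$ and $\Gamma$. A lower bound $\delta$ on the rejection probability also appears in Theorem 3 of Signorovitch (2007).

**Theorem 2.** *Assume Conditions 1 and 2.*

*a. Uniformly over $G$ and over regions with $\mathcal P(\Gamma)\ge\delta$,*
$$FDR(\Gamma)\le e^c\,FDR(\Gamma,\pi_0)+o(1).$$

*b. For every $\alpha\in(0,1)$,*
$$\overline{FDR}_n(\alpha,\delta)\to\min(1,\alpha e^c).$$
*The limit is unchanged if $\pi_0$ is replaced by 1 in the constraint.*

*c. For regions that depend only on $(\phi,P)$, part a holds with 1 in place of $e^c$.*

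Thus the normal-theory guarantee survives exactly when $c=0$, whereas ANOVA regions and direction-dependent regions are unaffected for every finite $c$. Since $\overline{FDR}_n$ is non-increasing in $\delta$, the theorem also shows that for fixed $\delta$ the guarantee survives whenever $h\to0$.

Part a shows that dividing the nominal level by $e^c$ restores FDR control. One might hope to do better by adjusting the threshold only at those values of $\widehat\eta$ where the shift is large. However, the shift depends on $\widehat\eta-\eta$, which is not observed.

**Proposition 1.** *Assume Conditions 1 and 2, and let $0<c'<c$. There are levels $r_n\to0$, with $r_n\ge\delta^{1/2}$, for which the following holds. Let $r:\mathbb R^d\to[0,1]$ be any measurable function, chosen with full knowledge of the design and the error law. Suppose that for every null $\theta$ and every measurable $B$,*
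$$\mathcal P_\theta\{P\le r(\widehat\eta),\,S\in B\}\le e^{c'}r_n\,\mathcal P_\theta(S\in B)+\delta .$$
*Then the upper density of $\{u:r(u)\ge r_n\}$ tends to 0 as $n\to\infty$.*

Here upper density is the upper limit of the fraction of a large centred ball that a set occupies. So to achieve conditional level $e^{c'}r_n$, the threshold must be cut by the factor $e^{c'}$ at nearly all values of $\widehat\eta$.

## 5 Estimated Rejection Regions

The piecewise constant CEO procedure divides the range of $S$ into bins $B_1,\dots,B_K$, and rejects hypothesis $i$ if $s_i\in B_l$ and $p_i\le r_l$. We take $K$ fixed and the bins non-random, although they may change with $n$. Let $m_l$ count the genes in bin $l$, and let $\mathcal R(r)$ count the rejections. For fixed $\xi\in[0,1)$, following Storey *et al.* (2004), put
$$m_l\widehat\pi_l=\min\Big\{m_l,\frac{\#\{i:s_i\in B_l,\ p_i>\xi\}}{1-\xi}\Big\},\qquad \widehat{FDR}(r)=\frac{\sum_l m_l\widehat\pi_lr_l}{1\vee\mathcal R(r)} .$$
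The CEO thresholds with multiplier $\lambda\ge1$ maximize $\mathcal R(r)-\lambda\sum_lm_l\widehat\pi_lr_l$. Write $rFDR(r)$ for the realized proportion of false discoveries.

**Theorem 3.** *Assume Conditions 1 and 2, and let $m\delta\to\infty$.*

*a. For any sequence of distributions $G$ and partitions,*
$$rFDR(r)\le e^c\,\widehat{FDR}(r)+o_{\mathcal P}(1)$$
*simultaneously for all $r$ with $\mathcal R(r)\ge m\delta$.*

*b. Let $1<\lambda<e^c$. There is a partition into two bins, and a $G$ under which every null hypothesis is true, such that with probability tending to one the CEO procedure with multiplier $\lambda$ makes at least $m\delta$ rejections and reports $\widehat{FDR}\le1/\lambda$.*

The failure in part b is not caused by fitting the thresholds to the data. Its proof exhibits a fixed region with the same defect.

## 6 The Two-Sample Problem

Let $k=1$ and consider two designs.

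**Design (i): tissue-specific covariates.** Each tissue has $n/2$ arrays, and $x_j=\pm n^{-1/2}$ according to tissue. Besides the intercept, $Z$ has $d-1$ columns, each supported on one tissue and summing to zero. Examples are covariates centred and fitted within tissue, and batch contrasts nested within tissue. Assume $h=O(d/n)$ and $n^{1/3}\ll d\ll n$.

**Design (ii): randomized treatment.** Treatment is assigned by independent fair signs $t_j$, and $x$ is proportional to $(I-\Pi_0)t$. Assume that the diagonal entries of $\Pi_0$ are uniformly $(1+o(1))d/n$, that its other entries are uniformly $o(d/n)$, and that $(n^2\log n)^{1/3}\ll d\ll n$. In this range, an intercept together with independent standard normal covariates meets the assumptions with probability tending to one.

**Corollary 1.** *Assume Condition 1 with $\kappa\ne0$. Then*
$$\rho=|\kappa|\sqrt{\frac{d-1}{2n}}\ \text{ in design (i)},\qquad \rho\sim\frac{|\kappa|\,d}{\sqrt2\,n}\ \text{ in design (ii)}.$$
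*In both designs, for every $\alpha\in(0,1)$ and every sequence $\delta\to0$,*
$$\overline{FDR}_n(\alpha,\delta)-\min(1,\alpha\delta^{-\rho})\to0 .$$
*In design (ii) the limits hold in probability over the assignment.*

For lists containing a fraction $\delta=m^{-\gamma}$ of the genes, with fixed $0<\gamma<1$, the inflation factor is $m^{\gamma\rho}$. Uniform validity therefore holds if and only if $\log m=o(\sqrt{n/d})$ in design (i), and if and only if $\log m=o(n/d)$ in design (ii). Both limits are stricter than $n^{1/3}$. Complete failure occurs with polynomially many genes when $d\asymp n/\log^2n$ in design (i), or $d\asymp n/\log n$ in design (ii).

## 7 Connections to Other Work

Covariates computed from the expression data are used in independent filtering (Bourgon *et al.* 2010), and can be supplied to the procedures of Lei and Fithian (2018) and Ignatiadis and Huber (2021). Their guarantees require null p-values to be valid given the covariate. Conditioning on the null-sufficient statistic of a normal linear model also underlies the methods of Fithian and Lei (2022) and Sengupta and Janson (2024), the latter of whom report robustness in simulations. Theorem 1 measures the error in this conditional distribution for each single hypothesis.

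The closest results on robustness are those of Fan *et al.* (2007) and Liu and Shao (2014). Liu and Shao find a phase transition in FDR control at $\log m\asymp n^{1/3}$, also driven by skewness, under much weaker moment assumptions than ours. Their transition concerns marginal p-values. Ours is governed by the nuisance dimension and occurs while marginal p-values are still valid.

Huber (1973) showed that $h\to0$ gives marginal normality of least squares contrasts. Dey and Terlov (2023) developed Stein's method for conditional limit theorems, with absolute error bounds. We know of no earlier relative error approximation conditional on a nuisance estimate of nearly full dimension, or of an earlier determination of the factor $\delta^{-\rho}$.

Two ideas in the proofs are borrowed. Iterating the kernel identity of Stein (1986) is in the spirit of Barbour (1986). Obtaining moderate deviations from $L^q$ bounds, with $q$ of the order of the negative log probability, follows Fang and Koike (2023). They use Wasserstein distances. We bound a conditional score instead, which lets us treat arbitrary measurable sets.

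## 8 Discussion

Under our conditions, a small dependence between $P$ and $S$ is amplified by $\log(1/\delta)$, so short gene lists are the most exposed. The exponent $\rho$ can be computed before the analysis from the design and a value for the skewness.

The results are asymptotic and concern the worst case, so a particular partition may suffer much less. Condition 1 excludes heavy tails. Proposition 1 concerns thresholds that are fixed functions of $\widehat\eta$, and it does not rule out procedures that estimate the null distribution across genes.

## 9 Appendix

Throughout, $q=L$, $n$ is large, and $C$ denotes constants that do not depend on $n$ or $x$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q=(E|\cdot|^q)^{1/q}$. We have $w\ge n^{-1/2}$ and $d+k\le nh$, so $q^3/n\to0$ and $\nu\ge n/2$. Also
$$|\Pi\,\mathrm{diag}(z)\,\Pi|^2=\sum_{j,l}z_jz_l\Pi_{jl}^2\le h|z|^2. \tag{1}$$
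Call $\Delta$ *negligible* if $\|\Delta\|_q=o(q^{-1/2})$ uniformly in $x$. By Condition 2 it suffices that
$$\|\Delta\|_q\le C\{\sqrt q\,(D_3+h^{3/2}+h^{1/2}\rho)+qw\}. \tag{2}$$

We use three known inequalities, valid for every moment order $q\ge2$.

**(I1)** (Hanson–Wright; see Rudelson and Vershynin 2013.) Let $z$ have independent, centred, uniformly sub-Gaussian coordinates, and put $J=z'Az-Ez'Az$. Then $\|J\|_q\le C(\sqrt q|A|+q\|A\|_{op})$, and $\log Ee^{sJ}\le Cs^2|A|^2$ when $|s|\,\|A\|_{op}\le1/C$. For any matrix $M$, $\|Mz\|_q\le C(|M|+\sqrt q\|M\|_{op})$.

**(I2)** (Latała 2006; Adamczak and Wolff 2015.) Let $J$ be a cubic polynomial in a standard normal vector, with $EJ$, $E\nabla J$ and $E\nabla^2J$ all zero, and put $\mathcal K=\nabla^3J$. Then $\|J\|_q\le C\{\sqrt q|\mathcal K|+q^{3/2}\max_{|u|=1}|\mathcal K(u,\cdot,\cdot)|\}$.

**(I3)** (Pisier 1986.) A weakly differentiable function $J$ of a standard normal vector satisfies $\|J-EJ\|_q\le C\sqrt q\|\nabla J\|_q$.

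For a unit vector $x=X\varphi$ put
$$A=\Pi_0\,\mathrm{diag}(x)\,\Pi_0,\qquad b_x=\varphi\cdot b(U)=\tfrac\kappa2(\varepsilon'A\varepsilon-\operatorname{tr}A),\qquad \rho_x=|\kappa||A|/\sqrt2 .$$
Then $\|A\|_{op}\le w$ and $\max_x\rho_x=\rho$.

Call $F(\varepsilon)$ *admissible* if it is a smooth function of $(\Pi\varepsilon,|(I-\Pi)\varepsilon|^2)$ and its derivatives of orders 0 to 3 are $O(e^{c_0|\varepsilon|^2})$. Here $c_0>0$ depends only on the error law, and is small enough for the integrals below to converge. In Lemmas 1 and 2, the variables denoted by $\Delta$ do not depend on $F$.

**Lemma 1.** *The following identities hold for all admissible $F$.*

*a. Let $T=T(W)$ be a symmetric matrix with $\|T\|_{op}\le Cw$ and non-random trace. Then $E\operatorname{tr}(T\nabla^2F)=E(\Delta F)$, where*
$$\|\Delta\|_q\le C\{\sqrt q\,\|\Pi T\Pi\|_q+qw+\sqrt{q/n}\,|\operatorname{tr}T|\}.$$

*b. For a fixed bounded function $\psi$, $\sum_jx_jE\{\psi(W_j)\partial_j^3F\}=E(\Delta F)$ with $\Delta$ negligible.*

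**Proof.** Put $\zeta=(I-\Pi)W$ and $R=|(I-\Pi)\varepsilon|^2/a^2$. Given $W$, the vector $\Pi\varepsilon$ is $N(\Pi W,a^2\Pi)$, and $R$ is an independent $\chi^2_\nu$ variable with noncentrality $z=|\zeta|^2/a^2$. Let $\ell=\ell_1\ell_2$ be their joint conditional density. Since $\varepsilon=aN+W$, every partial derivative $\partial$ of order at most three satisfies
$$E(\partial F\mid W)=\partial_WE(F\mid W)=E(F\,\partial_W\ell/\ell\mid W).$$

With $g=\Pi N/a$, we have $\nabla\ell_1/\ell_1=g$ and $\nabla^2\ell_1/\ell_1=gg'-\Pi/a^2$. Write
$$g_{2j}=g_j^2-\Pi_{jj}/a^2,\qquad g_{3j}=\partial_j^3\ell_1/\ell_1=g_j^3-3\Pi_{jj}g_j/a^2 .$$
With $\omega_r=(2/a^2)^r\,\partial_z^r\ell_2/\ell_2$,
$$\frac{\nabla\ell_2}{\ell_2}=\omega_1\zeta,\qquad \frac{\nabla^2\ell_2}{\ell_2}=\omega_1(I-\Pi)+\omega_2\zeta\zeta',\qquad \frac{\partial_j^3\ell_2}{\ell_2}=3\omega_2(1-\Pi_{jj})\zeta_j+\omega_3\zeta_j^3 .$$
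Also put $\omega_0=\partial_R\ell_2/\ell_2$. We claim that, conditionally on any value of $W$,
$$\|\omega_r\|_q\le C(q/n)^{r/2}\quad(r=1,2,3),\qquad \|\omega_0\|_q\le C(q/n)^{1/2}. \tag{3}$$

The density $\ell_2$ is a mixture of central densities $f_M$, where $(M-\nu)/2$ is Poisson with mean $z/2$. Differentiation in $z$ replaces $f_M$ by $(f_{M+2}-f_M)/2$, and $f_{M+2}(R)/f_M(R)=R/M$. Put $t=R/M-1$. Up to constant factors, $\omega_1,\omega_2,\omega_3$ are therefore the conditional expectations given $R$ of
$$t,\qquad t^2+O\Big(\frac{1+t^2}M\Big),\qquad t^3+O\Big(\frac{|t|+|t|^3}M+\frac{1+|t|^3}{M^2}\Big).$$
Likewise $\omega_0$ is the conditional expectation of $(M-2-R)/(2R)$. Given $M$, we have $\|t\|_{3q}\le C\sqrt{q/M}$ and $\|1/R\|_{2q}\le2/M$. Since $M\ge n/2$, Jensen's inequality gives (3).

By (I1), $\|\zeta\|_{2q}\le C\sqrt n$ and $\|\zeta_j\|_{4q}\le C\sqrt q$. For part a, take
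$$\Delta=\{g'Tg-a^{-2}\operatorname{tr}(T\Pi)\}+2\omega_1g'T\zeta+\omega_2\zeta'T\zeta+\omega_1\operatorname{tr}\{T(I-\Pi)\}.$$
Condition on $W$, apply (I1) and (3), and then integrate over $W$. The first term has norm at most $C(\sqrt q\|\Pi T\Pi\|_q+qw)$, and the next two have norm at most $Cqw$. For the last term use $|\operatorname{tr}\{T(I-\Pi)\}|\le|\operatorname{tr}T|+\sqrt n\,|\Pi T\Pi|$.

For part b, put $y_j=x_j\psi(W_j)$ and take
$$\begin{aligned}\Delta={}&\sum_j y_jg_{3j}+3\omega_1\sum_j y_j\zeta_jg_{2j}+3\omega_1\sum_j y_j(1-\Pi_{jj})g_j\\&+3\omega_2\sum_j y_j\zeta_j^2g_j+3\omega_2\sum_j y_j(1-\Pi_{jj})\zeta_j+\omega_3\sum_j y_j\zeta_j^3 .\end{aligned}$$
By (1), (3) and (I1), the conditional norms of the last five terms are at most $C$ times
$$\sqrt{\tfrac qn}\,q\sqrt h\,w|\zeta|,\qquad \tfrac q{\sqrt n},\qquad \tfrac qn\sqrt{qh}\,w|\zeta|^2,\qquad \tfrac qn|\zeta|,\qquad \big(\tfrac qn\big)^{3/2}w|\zeta|\Big(\sum_j\zeta_j^4\Big)^{1/2}.$$
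Each has $L^q$ norm at most $Cqw$, because $qh=O(1)$, $n^{-1/2}\le w$ and $q^3\le n$.

For the first term apply (I2) given $W$. Its third derivative is a constant multiple of $\mathcal K=\sum_jy_j\Pi_j^{\otimes3}$, where $\Pi_j$ is the $j$th column of $\Pi$. By (1), $|\mathcal K(u,\cdot,\cdot)|\le C\sqrt h\,w$ for unit $u$, which contributes at most $Cqw$.

To bound $|\mathcal K|$, split $\psi(W_j)$ into its mean and a centred part. The difference $\Pi^{\otimes3}-\Pi_0^{\otimes3}$ is a sum of three tensor products of projections, each having a factor $XX'$ of rank $k$. Hence $|\sum_jx_j\Pi_j^{\otimes3}|\le D_3+3\sqrt k\,w$. The linear map $z\mapsto\sum_jz_jx_j\Pi_j^{\otimes3}$ has Euclidean norm at most $h^{3/2}$ and operator norm at most $w$. Applying (I1) to the centred part gives $\|\mathcal K\|_q\le C(D_3+h^{3/2}+\sqrt q\,w)$, so (2) holds. ∎

**Lemma 2.** *There are negligible $\Delta_1,\Delta_2$ such that, for all admissible $F$,*
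$$E(x'\varepsilon\,F)=E(x\cdot\nabla F)+\tfrac\kappa2E\operatorname{tr}(A\nabla^2F)+E(\Delta_1F), \tag{4}$$
$$E(b_xF)=\tfrac\kappa2E\operatorname{tr}(A\nabla^2F)+E(\Delta_2F). \tag{5}$$

**Proof.** For bounded $\psi$ with $E\psi(W_1)=0$, put $\mathcal T\psi(t)=f(t)^{-1}\int_t^\infty\psi f$. Fubini's theorem gives $E\{\psi(W_1)u(W_1)\}=E\{\mathcal T\psi(W_1)u'(W_1)\}$, and similarly $E\{W_1u(W_1)\}=E\{\tau(W_1)u'(W_1)\}$. The function $\mathcal T\psi$ is bounded. Indeed, for $t\ge0$,
$$\Big|\int_t^\infty\psi f\Big|\le\|\psi\|_\infty\mathcal P(W_1>t)\le\frac{\|\psi\|_\infty\,\tau(t)f(t)}{E(W_1\mid W_1>0)},$$
and the case $t<0$ is symmetric.

Put $\tau_1=a^2+\tau$, so that $E\tau_1(W_1)=1$ and $E(\varepsilon_jF)=E\{\tau_1(W_j)\partial_jF\}$. Put $\tau_2=\mathcal T(\tau_1-1)$, so that $E\tau_2(W_1)=E\{W_1\tau(W_1)\}=\kappa/2$. Finally put $\tau_3=\mathcal T(\tau_2-\kappa/2)$. Three integrations by parts give
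$$E(x'\varepsilon\,F)=E(x\cdot\nabla F)+\tfrac\kappa2E\operatorname{tr}\{\mathrm{diag}(x)\nabla^2F\}+\sum_jx_jE\{\tau_3(W_j)\partial_j^3F\}.$$
Lemma 1b handles the last sum. Apply Lemma 1a to $T=\mathrm{diag}(x)-A$, for which $|\Pi T\Pi|\le2\sqrt k\,w$. The intercept gives $\sum_jx_j=0$, so $\operatorname{tr}T=-\operatorname{tr}A$. Moreover
$$|\kappa|\sqrt{q/n}\,|\operatorname{tr}A|\le|\kappa|\sqrt{qd/n}\,|A|\le C\sqrt{qh}\,\rho . \tag{6}$$
This proves (4).

For (5), let $A_*$ be the diagonal part of $A$ and put $\Lambda=\mathrm{diag}\{\tau_1(W_j)\}$. Integrating by parts in two distinct coordinates gives
$$E\{(\varepsilon'A\varepsilon-\operatorname{tr}A)F\}=E\Big\{F\sum_jA_{jj}(\varepsilon_j^2-1)\Big\}+E\operatorname{tr}\{\Lambda(A-A_*)\Lambda\nabla^2F\}.$$
Let $M_2$ be the entrywise square of $\Pi_0$. It is positive semidefinite with operator norm at most $h$, so
$$|A_*|^2=|M_2x|^2\le h\,x'M_2x=h|A|^2 .$$
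By (I1), $\kappa\sum_jA_{jj}(\varepsilon_j^2-1)$ therefore satisfies (2).

Now take $T=\Lambda(A-A_*)\Lambda-A$, which has trace $-\operatorname{tr}A$ and operator norm at most $Cw$. Since $\Lambda A\Lambda-A=(\Lambda-I)A\Lambda+A(\Lambda-I)$,
$$|\Pi T\Pi|\le C|\Pi(\Lambda-I)A|+C|A_*|.$$
The map $z\mapsto\Pi\,\mathrm{diag}(z)A$ has Euclidean norm at most $\sqrt h|A|$ and operator norm at most $w$. Thus $\|\Pi T\Pi\|_q\le C(\sqrt h|A|+\sqrt q\,w)$ by (I1). After multiplication by $\kappa/2$, Lemma 1a and (6) prove (5). ∎

**Proof of Theorem 1.** Take $F=\Psi(U,R_0,V)$ with $\Psi$ smooth and compactly supported, and let $x$ be the $i$th column of $X$. Since $R_0=|V|^2+a^2R$,
$$x\cdot\nabla F=\partial_{V_i}\Psi+2V_i\,\partial_{R_0}\Psi .$$
Integration by parts in $R$, given $W$ and $\Pi\varepsilon$, shows that $E(V_i\partial_{R_0}\Psi)=-a^{-2}E(V_i\omega_0\Psi)$. By (3), $\|V_i\omega_0\|_q\le Cq/\sqrt n$, so $V_i\omega_0$ is negligible.

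Subtract (5) from (4), and replace the remainder by its conditional expectation given $(U,R_0,V)$. Writing $b=b(U)$, we obtain
$$E\nabla_V\Psi=E\{(V-b-\Delta)\Psi\} \tag{7}$$
for a negligible vector $\Delta=\Delta(U,R_0,V)$.

The triple $(U,R_0,V)$ has a Lebesgue density. Let $\Upsilon$ be the conditional density of $V$ given $(U,R_0)$, divided by the $N(b,I_k)$ density. Identity (7) says that $\nabla_V\Upsilon=\Delta\Upsilon$ weakly, for almost every $(U,R_0)$. Hence $J=\Upsilon^{1/q}$ satisfies $\nabla_VJ=\Delta J/q$, as is seen by differentiating $(\Upsilon+\iota)^{1/q}$ and letting $\iota\downarrow0$.

Work under $\mathcal Q_b$, given $(U,R_0)$. The $L^q$ norm of $J$ is 1, so its mean $\bar J$ satisfies $|\bar J-1|\le\|J-\bar J\|_q$. Apply (I3) conditionally and integrate over $(U,R_0)$ to get
$$\|J-1\|_{L^q(\mathcal Q_b)}\le Cq^{-1/2}\|\Delta J\|_{L^q(\mathcal Q_b)}=Cq^{-1/2}\|\Delta\|_{L^q(\mathcal P)}=o(1/q).$$
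Since $\mathcal P(B)^{1/q}=\|J1_B\|_{L^q(\mathcal Q_b)}$, it follows that
$$|\mathcal P(B)^{1/q}-\mathcal Q_b(B)^{1/q}|=o(1/q)$$
uniformly in $B$. If either probability is at least $\delta^2=e^{-2q}$, their ratio is $\{1+o(1/q)\}^q=1+o(1)$. Otherwise they differ by at most $\delta^2$. ∎

**Lemma 3.** *For each fixed $C_0$, uniformly in $x$ and $|s|\le C_0L^{3/2}$,*
$$\log Ee^{sb_x}=s^2\rho_x^2/2+o(L).$$

**Proof.** Put $M(s)=Ee^{sb_x}\ge1$. Since $|s|w\to0$, the function $F=e^{sb_x}$ is admissible, and (I1) gives $M(2s)\le e^{CL}$. For any variable $\Delta$, Hölder's inequality gives
$$|E(\Delta F)|\le\|\Delta\|_qM(s)^{1-2/q}M(2s)^{1/q}\le C\|\Delta\|_qM(s).$$
Direct differentiation gives $\frac\kappa2\operatorname{tr}(A\nabla^2F)=(s\rho_x^2+\frac12s^2\kappa^3\varepsilon'A^3\varepsilon)F$. Since $|\varepsilon'A^3\varepsilon|\le w|A\varepsilon|^2$, (I1) shows that
$$\|s^2\kappa^3\varepsilon'A^3\varepsilon\|_q\le CL^3w(\rho^2+Lw^2)=o(L^{-1/2}).$$
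Now (5) gives $M'(s)/M(s)=s\rho_x^2+o(L^{-1/2})$. Integrate in $s$. ∎

Let $\mathcal Q$ be the law under which $(U,R_0)$ has its true distribution and, given $(U,R_0)$, the vector $V$ consists of $k$ coordinates of a uniform point on the sphere of radius $\sqrt{R_0}$ in $\mathbb R^{n-d}$. Under $\mathcal Q$, for every null parameter, $P$ is uniform and independent of $S$. Write $y\approx y'$ if $|y-y'|\le o(1)y'+O(\delta^2)$.

**Lemma 4.** *Parts a to c hold uniformly over null parameters, regions $\Gamma$ and measurable $\psi$ with values in $[0,1]$.*

*a. For fixed $\xi\in[0,1)$, $E\{\psi(S)1(P>\xi)\}\approx(1-\xi)E\psi(S)$.*

*b. $\mathcal P(\Gamma)\le\{e^c+o(1)\}Ev_\Gamma(S)+o(\delta)$.*

*c. If $\Gamma$ depends only on $(\phi,P)$, part b holds with 1 in place of $e^c$.*

*d. Let $0<c'<c$, and let $x=X\varphi$ maximize $\rho_x$. For $\gamma<1$ put*
$$r_n=\delta^{\gamma^2/2},\qquad B^\circ=\{(u,\phi):\sqrt L\,\varphi\cdot b(u)>\gamma c,\ \varphi\cdot\phi>\gamma\},$$
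$$\beta_n=\mathcal P\{(U,\phi)\in B^\circ,\ P\le r_n\},\qquad \beta_n^0=r_n\mathcal P\{(U,\phi)\in B^\circ\}.$$
*If the constant $\gamma$ is close enough to 1, then $\beta_n^0=\delta^{\gamma^2+o(1)}$, and $\beta_n\ge e^{c'}\beta_n^0$ for large $n$.*

**Proof.** Let $\mathcal Q_0$ be $\mathcal Q_b$ with the shift removed, and put
$$\mathcal E=\{|V|\le C_1\sqrt L,\ \ |b|\le C_1/\sqrt L,\ \ |R_0-(n-d)|\le C_1\sqrt{nL}\}.$$
For large $C_1$, the complement of $\mathcal E$ has probability $O(\delta^2)$ under $\mathcal P$, $\mathcal Q_b$, $\mathcal Q_0$ and $\mathcal Q$. This follows from (I1) and the tails of the normal and beta laws.

The conditional density of $V$ under $\mathcal Q$ is
$$\frac{\Gamma\{(\nu+k)/2\}}{\Gamma(\nu/2)(\pi R_0)^{k/2}}\Big(1-\frac{|V|^2}{R_0}\Big)^{\nu/2-1},$$
where $\Gamma(\cdot)$ is the gamma function. On $\mathcal E$ this equals the standard normal density times $\exp\{O(\sqrt{L^3/n})\}=1+o(1)$. Also $d\mathcal Q_b/d\mathcal Q_0=e^{V\cdot b-|b|^2/2}$. Integrating Theorem 1 over level sets, we find that for all functions $\Psi$ of $(U,R_0,V)$ with values in $[0,1]$,
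$$E\Psi\approx E_{\mathcal Q_b}\Psi\approx E_{\mathcal Q}(\Psi e^{V\cdot b}1_{\mathcal E}). \tag{8}$$

*Part a.* On $\mathcal E$ we have $|e^{V\cdot b}-1|\le e^{C_1|V|/\sqrt L}-1$. Under $\mathcal Q_0$ this bound is independent of $S$ and has mean $o(1)$. Moreover $S$ has the same law under $\mathcal Q_0$ and $\mathcal Q$. So (8) gives
$$E\{\psi(S)1(P>\xi)\}\approx(1-\xi)E_{\mathcal Q}\psi(S).$$
The case $\xi=0$ gives $E\psi(S)\approx E_{\mathcal Q}\psi(S)$. This proves part a, and also shows that
$$Ev_\Gamma(S)\approx\mathcal Q(\Gamma). \tag{9}$$

*Part b.* By (8) and (9), it suffices to show that $\mathcal Q_b(V\cdot b>c_3)=o(\delta)$ for each $c_3>c$. Choose $c<c_1<c_2<c_3$. Under $\mathcal Q_b$, write $V=b+N'$ with $N'$ standard normal and independent of $b$. On $\mathcal E$ we have $V\cdot b=N'\cdot b+o(1)$ and $|N'|\le2C_1\sqrt L$. For such $N'$, Lemma 3 gives
$$E(e^{LN'\cdot b/c_1}\mid N')\le\exp\{(L\rho/c_1)^2|N'|^2/2+o(L)\}.$$
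Since $L\rho/c_1\to c/c_1<1$, the right side has expectation $e^{o(L)}$. Markov's inequality bounds the required probability by $e^{-Lc_2/c_1+o(L)}+O(\delta^2)=o(\delta)$.

*Part c.* The vector $V^\circ=V\sqrt{(n-d)/R_0}$ is a function of $(\phi,P)$, and this pair is independent of $b$ under $\mathcal Q$. On $\mathcal E$, $V\cdot b=V^\circ\cdot b+o(1)$ and $|V^\circ|\le2C_1\sqrt L$. By (I1), $Ee^{t\cdot b}\le e^{CL\rho^2}=1+o(1)$ for $|t|\le2C_1\sqrt L$. Now use (8) and (9).

*Part d.* By Lemma 3, $L^{-1}\log Ee^{tL^{3/2}b_x}\to c^2t^2/2$ for every real $t$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) then gives $\mathcal P(\sqrt Lb_x>\gamma c)=\delta^{\gamma^2/2+o(1)}$. Under $\mathcal Q$ the variables $U$, $\phi$ and $P$ are independent, and the last two are uniform. So the event $\{(U,\phi)\in B^\circ,P\le r_n\}$ has $\mathcal Q$-probability $\delta^{\gamma^2+o(1)}$. By (9), this probability is $\{1+o(1)\}\beta_n^0$.

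By the density comparison above, on $\mathcal E$ the inequality $|V|^2\le yL$, for fixed $y<1$, implies $P\ge\delta^{y/2+o(1)}$. Hence $P\le r_n$ implies $|V|\ge\{\gamma-o(1)\}\sqrt L$. If also $(U,\phi)\in B^\circ$, then
$$\sqrt L\,\phi\cdot b\ge\gamma^2c-C_1\sqrt{1-\gamma^2}.$$
For $\gamma$ close to 1 these bounds give $V\cdot b\ge(c+c')/2$, and (8) completes the proof. ∎

**Proof of Theorem 2.** Integrate Lemma 4b or 4c over the null part of $G$, use $E\{v_\Gamma(S)1(H=0)\}=E\{v_\Gamma(S)\pi_0(S)\}$, and divide by $\mathcal P(\Gamma)\ge\delta$. The claims are trivial when the nominal FDR exceeds 1, so the multiplicative $o(1)$ can be absorbed into the additive one. This proves parts a and c, and the upper bound in part b.

For the lower bound it suffices to treat $\pi\equiv1$. Let $0<c'<c$, take $B^\circ$ and $r_n$ from Lemma 4d, and put
$$\Gamma=\{(\widehat\eta,\phi)\in B^\circ,\ P\le r_n\}.$$
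Let $G$ put mass $1-t$ at the null parameter $(0,0,1)$ and mass $t$ at $(\eta_1,\varphi,\sigma_1)$. Here $(\eta_1,\varphi)\in B^\circ$, and $\sigma_1$ is so small that this alternative falls in $\Gamma$ with probability at least $1/2$. Then $\mathcal P(\Gamma)\ge\max(\delta,t/2)$ for all $t$.

If $FDR(\Gamma,1)\le\alpha$ at $t=0$ we are done, since the true FDR is then 1. Otherwise, as $FDR(\Gamma,1)\le2r_n$ at $t=1$, we may choose $t$ to make it equal to $\alpha$. Then $\alpha\mathcal P(\Gamma)\le(1-t)\beta_n^0+tr_n$, and
$$FDR(\Gamma)=\frac{(1-t)\beta_n}{\mathcal P(\Gamma)}\ge\frac{\beta_n}{\beta_n^0}(\alpha-2r_n)\ge e^{c'}(\alpha-2r_n).$$
Let $n\to\infty$ and then $c'\uparrow c$. If $c=0$, use $\Gamma=\{P\le r\}$ with $r$ small and fixed. Its null probability tends to $r$ by Lemma 4a, so the same argument gives the bound $\alpha-2r-o(1)$. Let $r\downarrow0$. ∎

**Proof of Proposition 1.** Apply Lemma 4d with some $c''\in(c',c)$ in place of $c'$. Let $\mathcal D=\{u:r(u)\ge r_n\}$ have upper density $\bar d$. The hypothesis, with $\theta=(\eta,0,1)$ and $B=\{\widehat\eta\in\mathcal D,\ (\widehat\eta-\eta,\phi)\in B^\circ\}$, gives
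$$\mathcal P\{\eta+U\in\mathcal D,\,(U,\phi)\in B^\circ,\,P\le r_n\}\le e^{c'}r_n\mathcal P\{\eta+U\in\mathcal D,\,(U,\phi)\in B^\circ\}+\delta .$$
With $n$ fixed, average over $\eta$ in growing balls along which the upper density is attained. For each $U$, the average of $1(\eta+U\in\mathcal D)$ tends to $\bar d$. Dominated convergence gives $\bar d\beta_n\le e^{c'}\bar d\beta_n^0+\delta$. Therefore
$$\bar d\le\frac{\delta}{(e^{c''}-e^{c'})\beta_n^0}\to0 .$$
This proves the proposition. ∎

**Proof of Theorem 3.** The uniform empirical distribution function $\mathbb G_m$ satisfies $\sup_{u\ge u_m}|\mathbb G_m(u)/u-1|\to0$ in probability whenever $mu_m\to\infty$ (Wellner 1978). Fix $\iota\in(0,1)$, and apply this with $u_m=\iota\delta/2$ after a probability transform. With probability tending to one, for every $l$ and every $r_l$, the number of false rejections in bin $l$ is at most
$$(1+\iota)m\,\mathcal P(H=0,S\in B_l,P\le r_l)+\iota m\delta .$$
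By Lemma 4b, the probability in this expression is at most $\{e^c+o(1)\}r_l\mathcal P(H=0,S\in B_l)+o(\delta)$.

Next apply Lemma 4a and Chebyshev's inequality to the two binomial counts defining $m_l\widehat\pi_l$. With probability tending to one,
$$m_l\widehat\pi_l\ge(1-\iota)m\,\mathcal P(H=0,S\in B_l)-\iota m\delta .$$
Combine these bounds, sum over the $K$ bins, divide by $\mathcal R(r)\ge m\delta$, and let $\iota\downarrow0$. This proves part a.

For part b, apply Lemma 4d with $\log\lambda<c'<c$. Let $G$ be the point mass at $(0,0,1)$, let $B_1=\{(\widehat\eta,\phi)\in B^\circ\}$, and let $B_2$ be its complement. Since $m_1\widehat\pi_1\le m_1$ and $m\beta_n^0\to\infty$, the objective at the thresholds $(r_n,0)$ is at least
$$\{e^{c'}-\lambda-o_{\mathcal P}(1)\}\,m\beta_n^0 .$$
This exceeds $m\delta$ with probability tending to one. The maximized objective is at least as large, which forces both $\mathcal R\ge m\delta$ and $\widehat{FDR}\le1/\lambda$. ∎

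**Proof of Corollary 1.** In design (i), $Z'\mathrm{diag}(x)Z$ is diagonal, with one zero entry and $d-1$ entries $\pm n^{-1/2}$. Hence $D_2^2=(d-1)/n$. If $L\rho=O(1)$, then $Lh=O(\sqrt{d/n})\to0$ and $L^{3/2}w=O\{(n/d^3)^{1/4}\}\to0$.

In design (ii), put $h_0=d/n$ and $\tilde t=(I-\Pi_0)t$, and let $M_r$ be the entrywise $r$th power of $\Pi_0$. Markov's inequality gives $|\tilde t|^2/n\to1$ in probability, and Hoeffding's inequality gives $w=O_{\mathcal P}(\sqrt{\log n/n})$. Next,
$$E(\tilde t'M_2\tilde t)=\sum_j(\Pi_0)_{jj}^2-\sum_{j,l}(\Pi_0)_{jl}^3\sim nh_0^2,$$
because the last sum is $O(nh_0^3)+o(h_0)d$. The variance is at most $2\|M_2\|_{op}$ times the mean, so the relative variance is $O(1/d)$. Thus $D_2/h_0\to1$ in probability. Also $E(\tilde t'M_3\tilde t)\le\operatorname{tr}M_3=O(nh_0^3)$. It follows that $D_3/h_0\to0$, $w/h_0^{3/2}\to0$ and $h/h_0\to1$ in probability. By passing to subsequences we may take these limits to hold almost surely.

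In both designs, then, $\rho\to0$ and the first three requirements of Condition 2 hold whenever $L\rho=O(1)$. Pass to a further subsequence along which $L\rho\to c\in[0,\infty]$. If $c$ is finite, apply Theorem 2b. If $c=\infty$, apply it with $e^{-c_1/\rho}$ in place of $\delta$, where $c_1>\log(1/\alpha)$, and use the monotonicity of $\overline{FDR}_n$ in $\delta$. ∎
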